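# Optimal certification of the primal last iterate in inexact Lagrangian methods with arbitrary inner accuracies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly convex programs solved by Lagrangian relaxation with inexact inner solutions. For every prescribed list of inner accuracies, we determine up to absolute constants the best accuracy that a deterministic method can certify for the primal last iterate. The answer is given by a one-dimensional convex obstacle problem. Its minimizer yields an optimal method, and its Lagrange multipliers yield a worst-case quadratic program. In particular, $\mathcal O(\epsilon^{-1/2})$ inner problems solved to accuracy of order $\epsilon^2$ give an $\epsilon$-optimal last iterate. If an inner solution of accuracy $\delta$ costs $\delta^{-\gamma}$, the optimal total cost is of order $\epsilon^{-(1+3\gamma)/2}$ for $\gamma<1$, $\epsilon^{-2}\log^2\frac1\epsilon$ for $\gamma=1$, and $\epsilon^{-2\gamma}$ for $\gamma>1$.

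## 1 Introduction

In predictive control and network optimization, difficult constraints are often handled by a dual first order method. Each outer iteration minimizes the Lagrangian up to an inner accuracy $\delta$. The primal output is either an average of the inner solutions or, more commonly in practice, the last one. Necoara, Patrascu and Nedić [1] certified both outputs for an inexact dual gradient method (IDGM) and its fast version (IDFGM), building on [2, 3]. Their certificates for accuracy $\epsilon$ have the following orders.

| Method and output | Outer iterations $N$ | Inner accuracy $\delta$ | $N/\delta$ |
|---|---|---|---|
| IDGM, average | $\epsilon^{-1}$ | $\epsilon$ | $\epsilon^{-2}$ |
| IDFGM, average | $\epsilon^{-1/2}$ | $\epsilon^{3/2}$ | $\epsilon^{-2}$ |
| IDGM, last iterate | $\epsilon^{-2}$ | $\epsilon^{2}$ | $\epsilon^{-4}$ |
| IDFGM, last iterate | $\epsilon^{-1}$ | $\epsilon^{3}$ | $\epsilon^{-4}$ |

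The total precision $N/\delta$ is unaffected by acceleration, but it is squared when the average is replaced by the last iterate. We ask how much of this loss is unavoidable. More generally, *which lists of inner accuracies suffice to certify the last iterate?*

With exact inner solutions, the task is essentially to make the dual gradient mapping small, and the optimal rate is $1/N^2$. The lower bound goes back to [4]. The upper bound follows by running a fast gradient method and then the method OGM-G [5, 6]. Constrained and composite versions appear in [7, 8, 9].

With inexact information, most of the theory concerns function values. Error accumulation is studied in [3, 10], and optimized methods under inexact smoothness in [11]. Priced accuracy is studied in [12], which optimizes the bound of a given method, and in [13], which uses a hierarchy of gradient approximations. For unbiased stochastic gradients, making the gradient small incurs a logarithmic overhead [14, 15], but those lower bounds do not apply to a Lagrangian oracle, whose replies are exact affine majorants of the dual function. Nonergodic bounds for augmented Lagrangian methods, such as [16], rely on a different inner problem. We know of no earlier matching upper and lower bounds for the last iterate in terms of the individual inner accuracies.

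*Contribution.*

(i) We characterize, up to absolute constants, the best last-iterate certificate for every list of inner accuracies (Theorem 1).

(ii) We give a method that attains it using only nonnegative multipliers, so every inner problem is convex. It does not require a compact primal set.

(iii) We prove the matching lower bound for all deterministic methods, including those that choose the order of the accuracies adaptively.

(iv) We deduce the optimal cost under every power law for the inner work. In particular, the optimal total precision is $\Theta(\epsilon^{-2}\log^2\frac1\epsilon)$.

*Content.* Section 2 describes the model and states the main theorem. Sections 3 and 4 prove its two parts. Section 5 derives explicit complexity estimates.

*Notation.* Norms are Euclidean, $[\cdot]_+$ is the projection onto the nonnegative orthant, and logarithms are natural.

## 2 Problem formulation

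We consider the feasible convex problem
$$
f^*=\min_{u\in U} f(u)\quad\text{s.t.}\quad g(u)\le 0, \tag{1}
$$
where $U\subseteq\mathbb R^n$ is closed and convex, and $f,g_1,\dots,g_p$ are convex and continuous on $U$. For $x\in\mathbb R^p_+$ put
$$
\mathcal L(u,x)=f(u)+\langle x,g(u)\rangle,\qquad d(x)=\min_{u\in U}\mathcal L(u,x).
$$

**Assumption 1.** (a) There is $x^*\ge0$ with $d(x^*)=f^*$ and $\|x^*\|\le R$. (b) The function $f$ is $\sigma_f$-strongly convex. (c) The map $g$ is $c_g$-Lipschitz on $U$.

We write $L=c_g^2/\sigma_f$ and denote the minimizer of $\mathcal L(\cdot,x)$ by $u(x)$. The hypotheses of [1], which include the Slater condition and a Frobenius bound on the Jacobian of $g$, imply Assumption 1. Our upper bounds therefore hold in that setting. Our lower bounds refer to the class in Assumption 1. They use quadratic programs with equality constraints and $c_g$ equal to the spectral norm of the constraint matrix, as in Section 4 of [1].

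**Definition 1.** A point $u\in U$ is *$\epsilon$-optimal* if $|f(u)-f^*|\le\epsilon$ and $R\,\|[g(u)]_+\|\le\epsilon$. It is a *$\delta$-solution at* $y\ge0$ if $\mathcal L(u,y)-d(y)\le\delta$.

The factor $R$ makes the first notion scale invariant. For $R\ge1$ it implies the notion used in [1].

**Definition 2.** A *budget* $\boldsymbol\delta$ is a list $0\le\delta_1\le\dots\le\delta_N$. A *method* knows $\sigma_f,c_g,R$, the dimensions and the budget. At each call it deterministically chooses $y\ge0$ and an unused index $i$, called the *rank* of the call. It receives an arbitrary $\delta_i$-solution $u$ at $y$, together with $f(u)$ and $g(u)$. It has no other access to the problem and must return one of the points received.

We denote by $\mathcal E(\boldsymbol\delta)$ the infimum of all $\epsilon$ for which some method always returns an $\epsilon$-optimal point, over all problems satisfying Assumption 1 in all dimensions.

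The following estimate is standard [2, 3].

**Lemma 1.** *If $u$ is a $\delta$-solution at $y$, then*
$$
d(x)\le\mathcal L(u,x)\le d(x)+L\|x-y\|^2+2\delta\qquad\forall x\ge0. \tag{2}
$$

*Proof.* Let $a=\|u-u(y)\|$ and $b=\|u(x)-u(y)\|$. Strong convexity gives $\frac{\sigma_f}{2}a^2\le\delta$ and
$$
\begin{aligned}
\mathcal L(u,x)-d(x)&=\mathcal L(u,y)-\mathcal L(u(x),y)+\langle x-y,g(u)-g(u(x))\rangle\\
&\le\delta-\tfrac{\sigma_f}2b^2+c_g\|x-y\|(a+b).
\end{aligned}
$$
Apply $c_g\|x-y\|t\le\frac{\sigma_f}2t^2+\frac L2\|x-y\|^2$ with $t=a$ and $t=b$. ∎

For $\kappa\ge2$ we introduce the obstacle problem
$$
\Psi_\kappa(\boldsymbol\delta)=\min_\omega\ \sum_{i=1}^N\delta_i\Big[\log^2\frac{\omega_{i-1}}{\omega_i}+\omega_{i-1}-\omega_i\Big] \tag{3}
$$
subject to
$$
\omega_0=1,\qquad \omega_N=\frac1\kappa,\qquad \omega_i\ge\max\Big\{\frac1{(i+1)^2},\frac1\kappa\Big\}\quad(1\le i\le N).
$$
It is infeasible when $\kappa>(N+1)^2$, and then we set $\Psi_\kappa=\infty$.

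**Lemma 2.** *If $\kappa\le(N+1)^2$, then (3) is convex in $\log\omega$ and has a nonincreasing minimizer. Moreover,*
$$
\frac{\delta_1}2\le\Psi_\kappa(\boldsymbol\delta)\le5\sum_{i=1}^N\frac{\delta_i}{i^2}. \tag{4}
$$

*Proof.* The linear part of the objective equals $\sum_{i=1}^{N-1}(\delta_{i+1}-\delta_i)\omega_i$ plus a constant, which gives convexity. Replacing $\omega_i$ by $\min_{j\le i}\omega_j$ preserves feasibility and increases neither part of the objective. A nonincreasing minimizer therefore exists by compactness. Its value is at least $\delta_1(1-1/\kappa)$. For the upper bound take $\omega$ equal to the obstacle. ∎

Our main result is the following.

**Theorem 1.** *For every budget $\boldsymbol\delta$ and every $\kappa\ge2$, the following assertions hold:*

(i) *If $\Psi_\kappa(\boldsymbol\delta)\le LR^2/\kappa^2$, then $\mathcal E(\boldsymbol\delta)\le 27000\,LR^2/\kappa$.*

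(ii) *If $\Psi_\kappa(\boldsymbol\delta)> LR^2/\kappa^2$, then $\mathcal E(\boldsymbol\delta)\ge LR^2/(14000\,\kappa)$.*

Thus, whenever some $\kappa\geq 2$ satisfies the hypothesis of (i), we have $\mathcal E(\boldsymbol\delta)=\Theta(LR^2/\kappa^*)$, where $\kappa^*$ is the supremum of such $\kappa$. We have not optimized the constants.

## 3 An inexact dual method with a moving anchor

The method has two phases. The first is a fast gradient scheme with dual averaging [17], in which a regularizer centered at the origin is gradually weakened. In the second, the regularizer is strengthened again while its center follows the dual iterate. The two-phase design comes from [6], and increasing regularization from [8, 14]. The parameter $\tau_j$ below is the device of intermediate gradient methods [10].

Choose levels $1=r_0<r_1<\dots<r_m=r$ with $r_j-r_{j-1}\le\frac14$, where $m=0$ is allowed, and accuracies $\hat\delta_0,\dots,\hat\delta_m$. Put
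$$
\theta_j=1-\frac{r_{j-1}^2}{r_j^2},\qquad
\tau_j=\min\Big\{1,\frac1{2\theta_jr_j^2}\Big\},\qquad
\beta_k=\frac{2L}{r^2_{\min\{k,2m-k\}}}.
$$
Since $\theta_j\le 1/(2r_j)$, we have $\theta_j\le\frac12$ and $\theta_j\le\tau_j$.

---

**Algorithm IDMA**

Set $x^0=z^0=s^0=0$. For $k=1,\dots,2m$, with $j=\min\{k,2m+1-k\}$:

1. If $k=m+1$, reset $z^m=[x^m+s^m/\beta_m]_+$.
2. Find a $\hat\delta_j$-solution $u^k$ at $y^k=(1-\tau_j)x^{k-1}+\tau_jz^{k-1}$.
3. Update $s^k=(1-\theta_j)s^{k-1}+\theta_jg(u^k)$.
4. Set $z^k=[s^k/\beta_k]_+$ if $k\le m$, and $z^k=[x^{k-1}+s^k/\beta_{k-1}]_+$ if $k>m$.
5. Update $x^k=(1-\theta_j)x^{k-1}+\theta_jz^k$.

Return a $\hat\delta_0$-solution $v$ at $x^{2m}$.

---

### 3.1 Convergence of IDMA in primal last iterate

Let $\ell_0\equiv f^*$ and $\ell_k=(1-\theta_j)\ell_{k-1}+\theta_j\mathcal L(u^k,\cdot)$. Then $\ell_k$ is affine with gradient $s^k$, and $\ell_k\ge d$ on $\mathbb R^p_+$. Define
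$$
P_k(z)=\ell_k(z)-\frac{\beta_k}2\|z-o^k\|^2,\qquad G_k=\max_{z\ge0}P_k(z)-d(x^k),
$$
with anchor $o^k=0$ for $k\le m$ and $o^k=x^k$ for $k>m$. When $z^m$ is reset, we also reset $o^m=x^m$ and redefine $P_m$ and $G_m$ accordingly.

**Lemma 3.** *The point $z^k$ maximizes $P_k$ on $\mathbb R^p_+$, and every iteration satisfies*
$$
G_k\le(1-\theta_j)G_{k-1}+e_j,\qquad e_j=2\hat\delta_j\theta_j/\tau_j. \tag{5}
$$

*Proof.* We drop the index $j$. In the first phase $\beta_k=(1-\theta)\beta_{k-1}$, and $z^k$ maximizes $P_k$ by definition. So does the reset point $z^m$.

In the second phase $\beta_{k-1}=(1-\theta)\beta_k$ and $z^k-x^k=(1-\theta)(z^k-x^{k-1})$. Hence $\beta_k(z^k-x^k)=\beta_{k-1}(z^k-x^{k-1})$. The optimality condition for the projection in Step 4 is therefore also the optimality condition for $P_k$.

In both phases $\beta_k\|z^k-o^k\|^2=(1-\theta)\beta_{k-1}\|z^k-o^{k-1}\|^2$. By strong concavity,
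$$
\begin{aligned}
P_k(z^k)&=(1-\theta)P_{k-1}(z^k)+\theta\mathcal L(u^k,z^k)\\
&\le(1-\theta)\Big(P_{k-1}(z^{k-1})-\frac{\beta_{k-1}}2\|z^k-z^{k-1}\|^2\Big)+\theta\mathcal L(u^k,z^k).
\end{aligned}
$$
Let $w=(1-\tau)x^{k-1}+\tau z^k$. Since $w-y^k=\tau(z^k-z^{k-1})$, Lemma 1 gives
$$
d(w)\ge(1-\tau)d(x^{k-1})+\tau\mathcal L(u^k,z^k)-L\tau^2\|z^k-z^{k-1}\|^2-2\hat\delta .
$$
As $x^k=(1-\frac\theta\tau)x^{k-1}+\frac\theta\tau w$, concavity of $d$ yields
$$
d(x^k)\ge(1-\theta)d(x^{k-1})+\theta\mathcal L(u^k,z^k)-L\theta\tau\|z^k-z^{k-1}\|^2-e_j .
$$
Subtract this from the bound on $P_k(z^k)$ and use $L\theta\tau\le L/(2r_j^2)\le(1-\theta)\beta_{k-1}/2$. ∎

**Theorem 2.** *Under Assumption 1, the output $v$ of IDMA is $100\,r^2\Gamma$-optimal, where*
$$
\Gamma=\frac{LR^2}{r^4}+8S+\hat\delta_0,\qquad
S=\sum_{j=1}^m\hat\delta_j\big(\theta_j^2+r_{j-1}^{-2}-r_j^{-2}\big).
$$

*Proof.* From $\theta_j/\tau_j=\max\{\theta_j,2\theta_j^2r_j^2\}$ and $r_j^2\le2r_{j-1}^2$ we get
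$$
\sum_{j=1}^m e_j/r_{j-1}^2\le8S. \tag{6}
$$

*First phase.* Lemma 1 with $y=x^*$, $x=0$ and $\delta=0$ gives $G_0=f^*-d(0)\le LR^2$. By (5) and (6),
$$
r_k^2G_k\le LR^2+\sum_{j\le k}r_j^2e_j\le r^4\Gamma\qquad(k\le m).
$$
Strong concavity of $P_k$ gives, for all $z\ge0$,
$$
\ell_k(z)\le d(x^k)+G_k+\frac{\beta_k}2\big(\|z\|^2-\|z-z^k\|^2\big). \tag{7}
$$
Taking $z=x^*$ and using $\ell_k(x^*)\ge f^*\ge d(x^k)$, we obtain $\|z^k-x^*\|^2\le R^2+r^4\Gamma/L$. Hence $\|z^k\|^2\le6r^4\Gamma/L$. The same bound holds for the convex combination $x^m$.

*Reset.* For the point $z^m$ before the reset and every $z$, we have
$$
\|z\|^2-\|z-z^m\|^2-\|z-x^m\|^2\le2\langle z^m,x^m\rangle .
$$
By (7), the gap after the reset is at most $r^2\Gamma+\beta_m\langle z^m,x^m\rangle\le13r^2\Gamma$.

*Second phase.* Now (5) reads $\beta_kG_k\le\beta_{k-1}G_{k-1}+2Le_j/r_{j-1}^2$. With (6), this gives
$$
\beta_kG_k\le28L\Gamma\qquad(m\le k\le 2m).
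$$
Since $P_k(x^k)\ge d(x^k)$, we have $G_k\ge\frac{\beta_k}2\|z^k-x^k\|^2$. Thus $\|\beta_k(z^k-x^k)\|^2\le56L\Gamma$. Moreover,
$$
x^k-x^{k-1}=\big(\beta_{k-1}^{-1}-\beta_k^{-1}\big)\,\beta_k(z^k-x^k).
$$
Summation gives $\|x^{2m}-x^m\|^2\le14r^4\Gamma/L$. So $x=x^{2m}$ satisfies $\|x\|^2\le40r^4\Gamma/L$.

*Last iterate.* Since $\beta_{2m}=2L$, for all $z\ge0$ we have
$$
d(z)\le\ell_{2m}(z)\le d(x)+14\Gamma+L\|z-x\|^2.
$$
Combining this with Lemma 1 for $v$, we find
$$
\langle g(v),z-x\rangle\le2L\|z-x\|^2+16\Gamma\qquad\forall z\ge0 .
$$
The choice $z=x+[g(v)]_+/(4L)$ gives $\|[g(v)]_+\|^2\le128L\Gamma$. As $LR^2\le r^4\Gamma$, it follows that $R\|[g(v)]_+\|\le12r^2\Gamma$. The inequality $f^*\le\mathcal L(v,x^*)$ then gives $f(v)-f^*\ge-12r^2\Gamma$.

The choice $z=(1-r^{-2})x$ gives $-\langle g(v),x\rangle\le96r^2\Gamma$. Hence $f(v)-f^*\le\hat\delta_0-\langle g(v),x\rangle\le97r^2\Gamma$. ∎

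### 3.2 Fitting IDMA to a given budget

*Proof of Theorem 1(i).* Let $\omega$ be a nonincreasing minimizer of (3), extended by $\omega_i=1/\kappa$ for $i>N$. Put
$$
Q_l=\max\big\{1,\tfrac1{16}\omega_{4l}^{-1/2}\big\},\qquad l\ge0 .
$$
The obstacle constraint gives $Q_0=Q_1=1$ and $Q_{l+1}\le1+l/4$. Split each nondegenerate interval $[Q_l,Q_{l+1}]$ into $\lceil4(Q_{l+1}-Q_l)\rceil$ equal steps, and assign the accuracy $\delta_{4l+1}$ to these steps. Such an interval has $4l+1\le N$. Let the $r_j$ be the resulting points, so that $r^2=\max\{1,\kappa/256\}$, and let $\hat\delta_0=\delta_1$.

Each step is used twice. The number of calls whose assigned accuracy has index at most $4l+1$ is therefore at most
$$
1+2\big(l+4(Q_{l+1}-1)\big)\le4l+1 .
$$
If the calls are sorted by assigned index, the $i$-th has index at least $i$ and can be made with rank $i$. Thus IDMA respects the budget.

We have $\theta_j\le\log(r_j^2/r_{j-1}^2)$ and $Q_l^{-2}=\min\{1,256\,\omega_{4l}\}$. The steps in $[Q_l,Q_{l+1}]$ thus contribute to $S$ at most
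$$
\delta_{4l+1}\Big[\log^2\frac{\omega_{4l}}{\omega_{4l+4}}+256(\omega_{4l}-\omega_{4l+4})\Big].
$$
By the Cauchy–Schwarz inequality, $S\le256\Psi_\kappa$. Also $S=0$ if $r=1$, and $\delta_1\le2\Psi_\kappa$ by (4). Consequently
$$
r^2\Gamma\le\frac{256LR^2}\kappa+8\kappa\Psi_\kappa+2\kappa\Psi_\kappa\le\frac{266LR^2}\kappa ,
$$
and Theorem 2 completes the proof. ∎

## 4 Lower complexity bound

We use a resisting oracle that adds a new orthogonal direction at each call, as in [18]. The new ingredient is a concave function $B_k$, which records how far the objective may still be lowered at each point without contradicting earlier replies. At an accurate reply this function vanishes. We show that it can become small only at points of large norm.

### 4.1 A resisting oracle for one block

**Lemma 4.** *Let $0<\vartheta\le\eta<\Delta$ and $\Lambda=\log(\Delta/\eta)$. Vectors $y^1,\dots,y^N\in\mathbb R^{2N}$ are presented one at a time. Each step is declared either blind or active. An active step comes with numbers $h_k\in(0,\frac14]$ and $\zeta_k\ge0$, subject to*
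$$
\max\{h_k\zeta_k,\ h_k^2\eta\}\ge\vartheta,\qquad\sum_{k\ \mathrm{active}}h_k\le\frac\Lambda{12}. \tag{8}
$$
*Then one can reply to each $y^k$, before seeing the next, with a point $u^k$ and a number $f_k$ such that the following holds. There are a polytope $V\supseteq\{0,u^1,\dots,u^N\}$ and a function $f(u)=\frac12\|u\|^2-\langle c,u\rangle$ for which:*

(i) *$f(u^k)=f_k$ for all $k$, and $\|c\|^2\le\Delta^2/\vartheta$;*

(ii) *$u^k$ minimizes $f+\langle y^k,\cdot\rangle$ on $V$ up to $\zeta_k/2$ at an active step, and up to $3\Delta/2$ at a blind step;*

(iii) *$\|u^k\|^2\ge\vartheta\Lambda/256$ for all $k$.*

*Proof.* We construct orthonormal vectors $e^k$, numbers $D_k,M_k\ge0$, polytopes $K_k\subset[0,1]^N$ and functions $B_k$. Points of $K_k$ are supported on the first $k$ coordinates, and $B_k$ depends only on these coordinates. We write $\mathsf u(\lambda)=\sum_i\lambda_iM_ie^i$ and set $h_k=0$ at blind steps.

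Start with $K_0=\{0\}$ and $B_0\equiv\Delta$. At step $k$, choose $e^k$ orthogonal to $y^1,\dots,y^k$ and $e^1,\dots,e^{k-1}$. Let $\xi^k$ minimize on $K_{k-1}$ the function
$$
\Phi_k(\lambda)=\tfrac12\|\mathsf u(\lambda)\|^2+\langle y^k,\mathsf u(\lambda)\rangle-\sum_{i<k}D_i\lambda_i-(1-h_k)B_{k-1}(\lambda).
$$
Obtain $\lambda^k$ from $\xi^k$ by setting its $k$-th coordinate to $1$, and put $K_k=\operatorname{conv}(K_{k-1}\cup\{\lambda^k\})$. Setting the coordinates after the $i$-th to zero maps $K_k$ onto $K_i$ for every $i\le k$.

At a blind step, set $D_k=0$, $M_k^2=\Delta$ and $B_k=B_{k-1}$. At an active step, set
$$
D_k=B_{k-1}(\xi^k),\qquad M_k^2=\zeta_k+h_kD_k,\qquad J_k(\lambda)=B_{k-1}(\lambda)-D_k\lambda_k,
$$
$$
B_k(\lambda)=\min_{0\le t\le1}\Big\{\big(1-2h_k+h_k(1-t)^2\big)J_k(\lambda)+t^2D_k\lambda_k\Big\}. \tag{9}
$$
In both cases reply with
$$
u^k=\mathsf u(\lambda^k),\qquad f_k=\tfrac12\|u^k\|^2-\sum_{i\le k}D_i\lambda_i^k .
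$$

By induction, $B_k$ is continuous, concave and nonnegative on $K_k$. Indeed, at an active step $J_k$ is concave, nonnegative on $K_{k-1}$ and zero at $\lambda^k$. Hence $J_k\ge0$ on $K_k$, and (9) is a minimum of nonnegative concave functions. Moreover,
$$
(1-2h_k)J_k\le B_k\le(1-h_k)J_k . \tag{10}
$$
At the end, put $V=\mathsf u(K_N)$ and $c=\sum_{k:D_k>0}(D_k/M_k)e^k$.

(i) We have $\langle c,\mathsf u(\lambda)\rangle=\sum_iD_i\lambda_i$, so $f(u^k)=f_k$. By (10), $D_k\le\Delta\prod_{i<k}(1-h_i)$, whence $\sum_kh_kD_k\le\Delta$. If $D_k>0$, then (8) gives
$$
\frac{D_k}{M_k^2}\le\frac\Delta{\zeta_k+h_k\Delta}\le\frac{h_k\Delta}\vartheta .
$$
Multiplying by $D_k$ and summing gives $\|c\|^2\le\Delta^2/\vartheta$.

(ii) Let $\lambda\in K_N$. By (10), the quantity $\sum_{i\le l}D_i\lambda_i+B_l(\lambda)$ is nonincreasing in $l$. Since $B_N\ge0$, another use of (10) gives
$$
\sum_{i\le N}D_i\lambda_i\le\sum_{i<k}D_i\lambda_i+(1-h_k)B_{k-1}(\lambda)+h_kD_k\lambda_k .
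$$
The vectors $e^i$ with $i\ge k$ are orthogonal to $y^k$. Therefore
$$
f(\mathsf u(\lambda))+\langle y^k,\mathsf u(\lambda)\rangle\ge\Phi_k(\xi^k)+\tfrac12M_k^2\lambda_k^2-h_kD_k\lambda_k. \tag{11}
$$
At an active step, the value at $u^k$ is $\Phi_k(\xi^k)+\frac12M_k^2-h_kD_k$. It exceeds the right side of (11) by
$$
\tfrac12(1-\lambda_k^2)\zeta_k-\tfrac12(1-\lambda_k)^2h_kD_k\le\tfrac12\zeta_k .
$$
At a blind step, the value at $u^k$ is $\Phi_k(\xi^k)+B_{k-1}(\xi^k)+\frac\Delta2\le\Phi_k(\xi^k)+\frac32\Delta$.

(iii) At a blind step, $\|u^k\|^2\ge\Delta\ge\vartheta\Lambda$. Let step $k$ be active. Then $B_k(\lambda^k)=0$. Since $-\log(1-2h)\le3h$ on $[0,\frac14]$, we also have $B_k(0)\ge\Delta\exp(-\Lambda/4)>\eta$. Hence there is a point $\mu$ on the segment $[0,\lambda^k]$ with $B_k(\mu)=\eta$.

For active $i\le k$ we have $J_i(\mu)\ge B_i(\mu)\ge\eta$. Define
$$
\rho_i=\frac{D_i\mu_i}{J_i(\mu)},\qquad t_i=\frac1{1+\rho_i/h_i},\qquad\alpha_i=1-2h_i+h_i(1-t_i)^2 .
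$$
The number $t_i$ attains the minimum in (9) at $\mu$. For blind $i$ put $t_i=\alpha_i=1$. All sums in the rest of the proof run over active $i\le k$. From $B_{i-1}(\mu)=(1+\rho_i)J_i(\mu)\ge(1+\rho_i)B_i(\mu)$ we get
$$
\sum_i\log(1+\rho_i)\le\Lambda. \tag{12}
$$

Next define affine functions by $A_0\equiv\Delta$ and
$$
A_i(\lambda)=\alpha_i\big(A_{i-1}(\lambda)-D_i\lambda_i\big)+t_i^2D_i\lambda_i .
$$
By (9), $A_i\ge B_i$ on $K_i$ and $A_i(\mu)=B_i(\mu)$. We claim that
$$
A_i(\lambda)\ge\Delta\prod_{j\le i}\alpha_jt_j^{2\lambda_j}\qquad\forall\lambda\in K_i. \tag{13}
$$
The left side is affine and the right side is convex, so it suffices to check (13) on $K_{i-1}$ and at $\lambda^i$. On $K_{i-1}$ we have $A_i=\alpha_iA_{i-1}$. At $\lambda^i$, the bounds $0\le D_i\le A_{i-1}(\xi^i)$ give $A_i(\lambda^i)\ge\alpha_it_i^2A_{i-1}(\xi^i)$. Thus (13) follows by induction. Evaluating it at $\mu$ and using (8), we obtain
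$$
\Lambda\le\frac\Lambda4+2\sum_i\mu_i\log\Big(1+\frac{\rho_i}{h_i}\Big). \tag{14}
$$

Put $\chi_i=\mu_i^2M_i^2/\vartheta$. We show that
$$
\mu_i\log\Big(1+\frac{\rho_i}{h_i}\Big)\le\frac14\log(1+\rho_i)+32\chi_i. \tag{15}
$$
We may assume $\mu_i>0$. From $J_i(\mu)\ge\eta$ and $M_i^2\ge h_iD_i$ we have $\mu_i\rho_i\le\chi_i\vartheta/(h_i\eta)$. If $h_i^2\eta\ge\vartheta$, the left side of (15) is at most $\mu_i\rho_i/h_i\le\chi_i$. Otherwise $h_i\zeta_i\ge\vartheta$, so $\mu_i^2/h_i\le\chi_i$, and there are two cases.

- If $\mu_i\le\frac14$, use $1+\frac{\rho_i}{h_i}\le(1+\frac{\rho_i}{4\mu_i})(1+\frac{4\mu_i}{h_i})$. Concavity of the logarithm gives $4\mu_i\log(1+\frac{\rho_i}{4\mu_i})\le\log(1+\rho_i)$. The left side of (15) is then at most $\frac14\log(1+\rho_i)+4\chi_i$.
- If $\mu_i>\frac14$, then $1/h_i\le16\chi_i$. Since $\vartheta\le\eta$, also $\rho_i\le4\chi_i/h_i$. The left side of (15) is at most $\log(1+1024\chi_i^3)\le32\chi_i$, because $\log(1+s^3)\le3s$ for $s\ge0$.

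Combining (12), (14) and (15) gives $\Lambda\le\frac34\Lambda+64\sum_i\chi_i$. Hence
$$
\|u^k\|^2\ge\|\mathsf u(\mu)\|^2\ge\vartheta\sum_i\chi_i\ge\vartheta\Lambda/256 .\qquad∎
$$

### 4.2 Assembling the blocks

*Proof of Theorem 1(ii).* After rescaling $u$, $f$ and $g$, we may assume $\sigma_f=c_g=R=1$. We first treat the case where (3) is feasible.

*Optimality conditions.* Let $\omega$ be a nonincreasing minimizer of (3). With $\delta_0=0$, put
$$
\phi_i=\log\frac{\omega_{i-1}}{\omega_i},\qquad F_i=2\delta_i\phi_i,\qquad\nu_i=(\delta_{i+1}-\delta_i)\omega_i .
$$
These numbers are nonnegative. The KKT conditions with respect to $\log\omega_i$ read
$$
F_i+\pi_i=F_{i+1}+\nu_i\qquad(1\le i<N), \tag{16}
$$
where $\pi_i\ge0$ vanishes unless $\omega_i$ lies on the obstacle. Put $\pi_0=F_1+\nu_0$, and let $q$ be the first index with $\omega_q=1/\kappa$. If $q<N$, then $F_{q+1}=0$, so (16) gives $F_q\le\nu_q$.

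Consider the path $0\to1\to\dots\to q$ with flow $F_i$ on the edge entering $i$. By (16), this flow is balanced if each node $i<q$ has supply $\pi_i$ and demand $\nu_i$, and node $q$ has demand $F_q$. Decompose it into amounts $w_{ab}\ge0$ sent from the supply at $a$ to the demand at $b\ge a$, allowing $a=b$. Whenever $w_{ab}>0$, we have $\omega_a=(a+1)^{-2}$. For every rank $i$,
$$
\sum_{a<i\le b}w_{ab}\le2\delta_i\phi_i,\qquad
\sum_{a\le b<i}\frac{w_{ab}}{\omega_b}\le\sum_{b<i}(\delta_{b+1}-\delta_b)=\delta_i. \tag{17}
$$
Set $\Lambda_{ab}=1+\log(\omega_a/\omega_b)$. Summation by parts gives
$$
\sum_{a\le b}w_{ab}\Lambda_{ab}\ge\sum_{i<q}\nu_i+\sum_{i\le q}F_i\phi_i\ge\Psi_\kappa(\boldsymbol\delta)>\kappa^{-2}.
$$
Scale all the weights down by a common factor, which preserves (17), so that
$$
\sum_{a\le b}w_{ab}\Lambda_{ab}=\frac1{300\kappa^2}. \tag{18}
$$

If (3) is infeasible, we instead use the single pair $a=b=N$, with $\omega_N=(N+1)^{-2}>1/\kappa$ and $w_{NN}=1/(300\kappa^2)$. Then (18) holds and the sums on the left in (17) are empty.

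*The blocks.* For each pair with $w=w_{ab}>0$, run Lemma 4 in its own copy of $\mathbb R^{2N}$, with
$$
\Delta=\frac w{3\omega_b},\qquad\eta=\frac{w(a+1)^2}{3\mathrm e},\qquad\vartheta=\frac w{1200}.
$$
Then $\vartheta\le\eta$ and $\log(\Delta/\eta)=\Lambda_{ab}$. In this block a call of rank $i$ is declared

- active with $h=\frac1{12(a+1)}$ and $\zeta=0$, if $i\le a$;
- active with $h=\frac1{12}\min\{\phi_i,1\}$ and $\zeta=\frac w{2\phi_i}$, if $a<i\le b$;
- blind, if $i>b$.

In the second case $\phi_i>0$ by (17). In the first case, and in the second when $\phi_i\ge1$, we have $h^2\eta\ge w/(432\mathrm e)\ge\vartheta$. In the remaining active case $h\zeta=w/24\ge\vartheta$. Each rank is used at most once, so $\sum h\le\Lambda_{ab}/12$ in whatever order the calls are made. Thus (8) holds.

*The problem.* Let $u$ collect the variables of all blocks, and take the $1$-Lipschitz constraint map $g(u)=(u,-u)/\sqrt2$. We may assume that the method makes all $N$ calls. When it queries a multiplier $(x',x'')\ge0$, present to each block its part of $(x'-x'')/\sqrt2$. Reply with the concatenation of the block points and the sum of the block values.

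At the end, let $U$ be the product of the polytopes. Let $f(u)=\frac12\|u\|^2-\langle c,u\rangle$, where $c$ concatenates the block vectors. By Lemma 4(ii) and (17), the inner error at a call of rank $i$ is at most
$$
\sum_{a<i\le b}\frac{w_{ab}}{4\phi_i}+\sum_{a\le b<i}\frac{w_{ab}}{2\omega_b}\le\delta_i .
$$
All replies are therefore admissible. The solution of (1) is $u=0$, and $x^*=\sqrt2\,([c]_+,[-c]_+)$ is an optimal multiplier. By Lemma 4(i), the bound $\omega_b\ge1/\kappa$ and (18),
$$
\|x^*\|^2=2\|c\|^2\le\frac{2400}9\,\kappa^2\sum_{a\le b}w_{ab}<1 .
$$
Thus Assumption 1 holds. Finally, by Lemma 4(iii) and (18), every reply $u$ satisfies
$$
\|[g(u)]_+\|^2=\tfrac12\|u\|^2\ge\frac1{2\cdot256\cdot1200\cdot300\,\kappa^2}>\frac1{(14000\,\kappa)^2}.\qquad∎
$$

## 5 Computational complexity for particular budgets

### 5.1 Constant inner accuracy

**Corollary 1.** *If $\delta_1=\dots=\delta_N=\delta\le LR^2/36$, then*
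$$
\mathcal E(\boldsymbol\delta)=\Theta\Big(\frac{LR^2}{N^2}+R\sqrt{L\delta}\Big).
$$

*Proof.* By (4), $\delta/2\le\Psi_\kappa\le9\delta$ for $2\le\kappa\le(N+1)^2$, and $\Psi_\kappa=\infty$ for larger $\kappa$. Apply Theorem 1. ∎

Thus $\mathcal O(\epsilon^{-1/2})$ outer iterations with inner accuracy of order $\epsilon^2$ suffice, and neither order can be improved. With the linearly convergent inner solver of [1], the last iterate requires $\mathcal O(\epsilon^{-1/2}\log\frac1\epsilon)$ projections. This is the order obtained in [1] for the primal average.

### 5.2 Priced inner accuracy

Define the cost of a budget as $C_\gamma=\sum_i(LR^2/\delta_i)^\gamma$ for $\gamma>0$, and $C_0=N$. The case $\gamma=1$ models inner solvers with rate $\mathcal O(1/k)$, such as the conditional gradient method.

**Corollary 2.** *Fix $\gamma\ge0$ and let $K=LR^2/\epsilon\to\infty$. The least cost of a budget with $\mathcal E(\boldsymbol\delta)\le\epsilon$ is*
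$$
\begin{cases}
\Theta\big(K^{(1+3\gamma)/2}\big),&0\le\gamma<1,\\
\Theta\big(K^2\log^2K\big),&\gamma=1,\\
\Theta\big(K^{2\gamma}\big),&\gamma>1.
\end{cases}
$$
*In each case this order is attained with $\mathcal O(\sqrt K)$ outer iterations.*

*Proof.* Normalize $LR^2=1$. For the upper bound take $\kappa=27000K$, $N=\lceil\sqrt\kappa\rceil$ and
$$
\delta_i=\frac{i^{2/(1+\gamma)}}{5\kappa^2Z},\qquad Z=\sum_{i=1}^Ni^{-2\gamma/(1+\gamma)} .
$$
By (4), $\Psi_\kappa\le\kappa^{-2}$, so Theorem 1(i) applies. The cost is $(5\kappa^2)^\gamma Z^{1+\gamma}$, which has the stated order.

For the lower bound take $\kappa=K/15000$. Theorem 1(ii) forces $\Psi_\kappa\le\kappa^{-2}$. In particular $N+1\ge\sqrt\kappa$, which settles $\gamma=0$, and $\delta_1\le2\kappa^{-2}$, which settles $\gamma>1$.

For the remaining cases, the Cauchy–Schwarz inequality applied to a minimizer of (3) gives, for $1\le l\le N$,
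$$
\log^2(\kappa\,\omega_{l-1})=\Big(\sum_{i\ge l}\log\frac{\omega_{i-1}}{\omega_i}\Big)^2\le\kappa^{-2}\sum_{i\ge l}\frac1{\delta_i}.
$$
With $l=1$ we get $C_1\ge\kappa^2\log^2\kappa$.

For $0<\gamma<1$ take $l=\lfloor\sqrt\kappa/2\rfloor$. Then $\kappa\,\omega_{l-1}\ge4$, so $\sum_{i\ge l}1/\delta_i\ge\kappa^2$ and $C_\gamma\ge\delta_l^{1-\gamma}\kappa^2$. Also $C_\gamma\ge l\,\delta_l^{-\gamma}$. Multiplying these two bounds with exponents $\gamma$ and $1-\gamma$ gives $C_\gamma\ge l^{1-\gamma}\kappa^{2\gamma}$. ∎

The averaged certificates in [1] cost $\mathcal O(K^{(1+3\gamma)/2})$ for IDFGM and $\mathcal O(K^{1+\gamma})$ for IDGM. The last iterate can match the better of these exactly when $\gamma<1$. It must lose a factor of order $\log^2K$ at $\gamma=1$, and a factor of order $K^{\gamma-1}$ for $\gamma>1$.

### 5.3 A few exact inner solutions

Suppose the budget contains $T\ge1$ exact calls and $M$ calls of accuracy $\delta$. For $(T+1)^2\le\kappa\le(T+M+1)^2$, problem (3) has the explicit value
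$$
\Psi_\kappa=\delta\Big[\frac1{(T+1)^2}-\frac1\kappa+\frac1M\log^2\frac\kappa{(T+1)^2}\Big].
$$
The lower bound follows from $\omega_T\ge(T+1)^{-2}$ and the Cauchy–Schwarz inequality. Equality holds for the geometric sequence from $\omega_T=(T+1)^{-2}$ to $\omega_{T+M}=1/\kappa$, which is feasible because $-2\log(i+1)$ is convex in $i$.

By Theorem 1, for all sufficiently large $M$,
$$
\mathcal E(\boldsymbol\delta)=\Theta\Big(\min\Big\{\frac{LR^2}{T^2},\ \frac{R\sqrt{L\delta}}T\Big\}\Big).
$$
Thus $T$ exact inner solutions divide the error floor of Corollary 1 by a factor of order $T$. No number of additional inexact calls improves this estimate.
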